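\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,cite}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Wset}{\mathbb{W}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ninf}[1]{\|#1\|_{\infty}}
\newcommand{\tu}{\tilde{u}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{pstatement}{\sc Problem Statement}
\allowdisplaybreaks

\title{\LARGE \bf Tube size versus worst-case memory in model predictive control with distributed adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that adaptively cancels a matched uncertainty with $q$ features, underneath a centralized model predictive controller (MPC) that ignores the adaptation, can enlarge the disturbance it is meant to remove. The unavoidable enlargement is shown to be governed by the memory of the agent. A deterministic law is required, for every command sequence, to keep the residual disturbance within $\rho\ge1$ times the original bound at all times, and within $\delta\in(0,1)$ times that bound asymptotically. For laws that serve all single-input plants and evaluate the model only at the current state, the optimal number of bits is $\Theta(q\log\Lambda)$ if $\rho+\delta\ge2$ and $\Theta(q^2\log\Lambda)$ if $\rho+\delta<2$, where $\Lambda\ge16q$ is the normalized bound on the weights. On a suitable plant, a quadratic lower bound holds even for laws designed for that plant, however slowly they converge. If the feature model has a small fixed error, the worst-case memory jumps from linear to exponential at the same threshold. For exact features, a simple law with quadratic memory drives the residual to zero with no enlargement.
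\end{abstract}

\section{Introduction}
Teams of small robots are often directed by one well-equipped planner. The planner knows the nominal dynamics and enforces the constraints, while each robot uses a modest processor to compensate for its local conditions. Such a division of labour is attractive only if the local learning is cheap and does not invalidate the safety margins of the planner. In this article we ask whether these two demands are compatible.

Mishra, Wang, Gazzola and Chowdhary \cite{source} formalized this architecture. They combine a centralized tube-based MPC \cite{mayne} with agents that run a normalized gradient law \cite{hayakawa} and store only a weight estimate. The disturbance seen by the MPC then vanishes asymptotically, whatever the MPC commands. However, the tube has to be designed for a new disturbance bound $w'_{\max}$ in place of the bound $w_{\max}$ on the uncertainty itself \cite[Remark 2]{source}. Their ratio can be arbitrarily large, and this is not an artefact of the analysis (Section \ref{s:example}). Saturating the adaptive input brings the ratio down to two. We show that, in the worst case, no convergent deterministic law with memory linear in the number of features can guarantee a fixed ratio below two.

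Robust MPC has been combined with learning in several other ways. Set-membership estimates are used to shrink the tube in \cite{lu}. Matched uncertainties are estimated and cancelled in \cite{sinha}, where the residual is bounded through a confidence set for the weights, and an adaptive compensator is placed under a nominal MPC in \cite{tao}. The original tube is retained in \cite{aswani}, but there the optimizer itself holds the learnt model. Adaptive laws for high dimensions, where the matrix of recursive least squares becomes a burden, are developed in \cite{boveiri}. These works analyze particular schemes. We know of no earlier lower bound on the memory that an adaptive law needs in order to respect a given tube.

Quadratic memory bounds are known in learning theory, for regression in a single pass \cite{dagan} and for regression at a fast rate \cite{sharan}; see also \cite{xu} on the memory needed to protect earlier tasks. The bounds of \cite{dagan,sharan} cover randomized algorithms, but they limit the number of samples, and gradient methods escape them by running longer. Our bounds concern deterministic laws and allow unlimited time. For inexact features, exponential \emph{query} bounds are proved in \cite{du,lattimore} by means of almost orthogonal vectors, a device that we borrow.

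This article contributes \textit{(a)} matching memory bounds on both sides of the ratio two, for single-input laws that evaluate the model only at the current state; \textit{(b)} a quadratic lower bound for laws that know the whole plant except its weights; \textit{(c)} a worst-case jump from linear to exponential memory at the same threshold when the features are inexact; and \textit{(d)} for exact features, an adaptive law that leaves the tube and the constraint guarantees of a robust MPC unchanged.

Section \ref{s:setup} formulates the problem. Section \ref{s:agent} gives two adaptive laws, and Section \ref{s:central} describes the commands with which a centralized controller can test an agent. The memory bounds are proved in Section \ref{s:memory} and the closed loop is treated in Section \ref{s:stability}. An example and open questions follow in Sections \ref{s:example} and \ref{s:epilogue}. The lemmas are proved in the appendix.

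\section{Problem setup}\label{s:setup}
We write $\norm{\cdot}$ for the Euclidean or induced norm, $\norm{\cdot}_F$ for the Frobenius norm, $A^\dagger$ for the pseudo-inverse, $e_i$ for the standard basis vectors, and $a_+=\max\{a,0\}$. The symbol $\log$ denotes the binary logarithm.

As in \cite{source}, the agents do not interact, so we consider one of them:
\begin{equation}\label{e:system}
x_{t+1}=f(x_t)+g(x_t)\big(u^m_t+u^a_t+h(x_t)\big).
\end{equation}
Here $x_t\in\R^d$, the command $u^m_t\in\R^m$ comes from the centralized controller, and $u^a_t\in\R^m$ is chosen by the agent. We assume the following.
\begin{itemize}
\item[(A1)] The \emph{plant} $(f,g,\phi)$ consists of Lipschitz maps, with features $\phi:\R^d\to\R^q$. For every $x$ we have $\norm{g(x)}\le1$ and $\norm{\phi(x)}\le1$, and $g(x)$ is zero or has full column rank.
\item[(A2)] For every $x$, $g(x)h(x)\in\Wset:=\{v\mid\ninf{v}\le1\}$.
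\item[(A3)] $h=W\phi$, where $W\in\R^{m\times q}$ is unknown and $\norm{W}_F\le\Lambda$ for a known $\Lambda\ge1$.
\end{itemize}
An uncertainty satisfying (A2) and (A3) is \emph{admissible}. By \emph{mismatch $\eta$} we mean that the equality in (A3) is relaxed to $\sup_x\norm{h(x)-W\phi(x)}\le\eta$. There is no mismatch unless we say so.

\begin{remark}
The unit bounds are a normalization. If $g$, $\phi$, $W$ and $gh$ are bounded by $\delta_g$, $\delta_\phi$, $\delta_W$ and $w_{\max}$, then rescaling gives $\Lambda=\delta_g\delta_W\delta_\phi/w_{\max}$. For $\delta_W=\norm{W}_F$ and a scalar adaptation gain, this is the ratio $w'_{\max}/w_{\max}$ of \cite{source}.
\end{remark}

The centralized controller predicts with $\bar f(x,u):=f(x)+g(x)u$. It therefore sees $x_{t+1}=\bar f(x_t,u^m_t)+w_t$, with the \emph{residual}
\[
w_t:=g(x_t)\big(u^a_t+h(x_t)\big).
\]
An \emph{adaptive law} consists of a set $\Xi$, an initial value $\xi_0\in\Xi$ and deterministic maps
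\begin{equation}\label{e:law}
\begin{aligned}
u^a_t&=\kappa_t(\xi_t,x_t,u^m_t),\\
\xi_{t+1}&=F_t(\xi_t,x_t,u^m_t,x_{t+1})\in\Xi.
\end{aligned}
\end{equation}
Its \emph{memory} is $\log|\Xi|$ bits. Computation, fixed data and the clock are free, and $u^a_t$ may include probing signals. The maps may be designed with full knowledge of the plant. We call the law \emph{universal} if, instead, the same maps serve all plants and receive $f(x_t),g(x_t),\phi(x_t)$ as further arguments. The law of \cite{source} accesses the plant in this way.

A law has the \emph{guarantee} $(\rho,\delta)$ if, for every admissible $h$, every $x_0$ and every command sequence,
\begin{equation}\label{e:guarantee}
\sup_t\ninf{w_t}\le\rho,\qquad\limsup_{t\to\infty}\ninf{w_t}\le\delta .
\end{equation}
A universal law must satisfy this on every plant. The tube can then be designed for $\rho\Wset$. Since all commands are covered, the agent and the centralized controller can be designed separately. The law $u^a_t=0$ has the guarantee $(1,1)$, and the law of \cite{source} with a scalar gain has the guarantee $(\Lambda,0)$.

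\begin{pstatement}
Given $\rho\ge1$ and $\delta<1$, determine how much memory an adaptive law needs for the guarantee $(\rho,\delta)$.
\end{pstatement}

\section{Adaptive agent}\label{s:agent}
If $g(x_t)\ne0$, put $\phi_t=\phi(x_t)$ and $y_t=h(x_t)$. After the step the agent recovers
\[
y_t=g(x_t)^\dagger\big(x_{t+1}-f(x_t)\big)-u^m_t-u^a_t .
\]
If $g(x_t)=0$, put $\phi_t=0$ and $y_t=0$. We use the weight update of \cite{source,hayakawa} with unit gains and $K_0=0$:
\begin{equation}\label{e:K}
K_{t+1}=K_t-\frac{\tu_t\phi_t^\top}{1+\norm{\phi_t}^2},\qquad \tu_t:=K_t\phi_t+y_t .
\end{equation}
We also propagate its transition matrix from $P_0=I\in\R^{q\times q}$:
\begin{equation}\label{e:P}
P_{t+1}=P_t-\frac{P_t\phi_t\phi_t^\top}{1+\norm{\phi_t}^2},\qquad r_t:=\Lambda\norm{P_t\phi_t}.
\end{equation}
Unlike $\tu_t$, the number $r_t$ is known before the input is applied.

\begin{lemma}\label{l:descent}
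For any applied inputs, $\norm{\tu_t}\le r_t$ for all $t$, $\sum_t\norm{\tu_t}^2\le2\Lambda^2$, and $\sum_tr_t^2\le2q\Lambda^2$.
\end{lemma}

Both of our laws have the form $u^a_t=\lambda_tK_t\phi_t$. For $\rho\in[1,2]$, the \emph{saturated law} stores only $K_t$ and takes
\[
\lambda_t=\max\{\lambda\in[0,1]\mid\lambda\ninf{g(x_t)K_t\phi_t}\le\rho-1\}.
\]
The \emph{gated law} stores $(K_t,P_t)$ and takes $\lambda_t=(1-r_t)_+$. Acting only on certified predictions is the idea behind ``knows what it knows'' learning \cite{kwik}.

\begin{lemma}\label{l:output}
Suppose that (A1) and (A2) hold, and let $K_t$ be any matrix.
\begin{itemize}
\item[(a)] The saturated law gives $\ninf{w_t}\le\min\{\rho,\,2-\rho+2\norm{\tu_t}\}$. If $m=1$, then also $\ninf{w_t}\le\max\{2-\rho,|\tu_t|\}$.
\item[(b)] With any $r_t\ge\norm{\tu_t}$, the gated law gives $\ninf{w_t}\le\min\{1,2r_t\}$.
\end{itemize}
\end{lemma}

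Thus the saturated law achieves $(2,0)$ with $mq$ real numbers, and the gated law achieves $(1,0)$ with $mq+q^2$. A dead zone \cite{goodwin} and rounding make the memory finite.

\begin{lemma}\label{l:bits}
Let $0<\tau\le1$.
\begin{itemize}
\item[(a)] There is a version of \eqref{e:K} with $O(mq\log(2\Lambda/\tau))$ bits such that $\norm{\tu_t}\le\tau$ for all large $t$. This also holds under mismatch $\eta\le\tau/4$.
\item[(b)] There is a version of \eqref{e:K}--\eqref{e:P} with $O(q(q+m)\log(2q\Lambda/\tau))$ bits such that $\norm{\tu_t}\le r_t$ for all $t$, and $r_t\le2\tau$ for all large $t$.
\end{itemize}
\end{lemma}

Under mismatch, $r_t$ no longer bounds the error. A set-membership law can be used instead, at a much higher cost.

\begin{lemma}\label{l:list}
Let $m=1$, and fix $\Lambda$, $0<\delta<1$ and a mismatch $0<\eta\le\delta/30$. For all large $q$ there is a universal law with the guarantee $(1,\delta)$ and at most $\exp\big(576\,q(\eta/\delta)^2\ln(\delta/\eta)\big)$ bits.
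\end{lemma}

\section{Centralized controller}\label{s:central}
The lower bounds rest on one observation. An agent must eventually cancel an uncertainty near $+1$ at the operating points it keeps visiting. If it applies the same input at a point where its data still allow the value $-1$, it risks a residual near two. It must therefore remember where its estimate can be trusted.

\subsection{Test plants}
Fix $\rho\ge1$ and vectors $\varphi_1,\dots,\varphi_N$ in the unit ball of $\R^q$. Put $\ell=2\rho+1$ and define the \emph{cells} $I_j=[j\ell-\rho,j\ell+\rho]$, $j\in\mathbb Z$. For $S\subset\{1,\dots,N\}$, the plant $\Sigma_S$ has
\[
d=m=1,\qquad f=0,\qquad g(x)=\min\{1,(1+x)_+\}.
\]
Its feature map equals $\varphi_j$ on $I_j$ for $j\in S$, vanishes on all other cells, and is affine between consecutive cells. It satisfies (A1). The uncertainty $W\phi$ is admissible whenever $\norm{W}\le\Lambda$ and $|W\varphi_j|\le1$ for all $j\in S$. We write $\Sigma$ for the plant with $S=\{1,\dots,N\}$.

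Consider a law with the guarantee $(\rho,\delta)$ that is either universal or designed for $\Sigma$. A \emph{scenario} is a pair $(S,h)$ with $S\neq\emptyset$ and $h$ admissible. It is run on $\Sigma_S$ in the first case and on $\Sigma$ in the second, and admissibility refers to that plant. We further require $h$ to take a constant value $h_j$ on each cell $I_j$, with $h_0=h_{-1}=0$.

\subsection{Test commands}
A \emph{visit to $j$} starts at $x_t=0$ and consists of the three commands $j\ell,-\ell,0$. By \eqref{e:guarantee},
\[
x_{t+1}=j\ell+w_t\in I_j,\qquad x_{t+2}=-\ell+w_{t+1}\in I_{-1}.
\]
Hence $g(x_{t+2})=0$ and $x_{t+3}=0$. The residual is exactly the deviation from the nominal trajectory, and the agent cannot carry information between visits in the state of the plant.

Let $p_t(\xi,j)$ be the value of $-u^a_{t+1}$ when this visit starts with memory $\xi$. It does not depend on $h$, because $h(0)=0$. For a universal law it is also the same on all $\Sigma_S$ with $j\in S$, because these plants agree at $0$ and on $I_j$. We have $w_{t+1}=h_j-p_t(\xi,j)$.

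\begin{lemma}\label{l:test}
Let $\delta'>\delta$ and let a finite family of scenarios be given. There are a time $T$ and, for each $\sigma=(S,h)$ in the family, a value $\xi_\sigma\in\Xi$ such that:
\begin{itemize}
\item[(a)] $|p_T(\xi_\sigma,j)-h_j|\le\delta'$ for every $j\in S$;
\item[(b)] $|p_T(\xi_\sigma,j)-h'_j|\le\rho$ for every scenario $(S\cup\{j\},h')$, in the family or not, with $h'_i=h_i$ for all $i\in S$.
\end{itemize}
\end{lemma}

Part (a) plays the role of the locking sequences of inductive inference \cite{blum}. We also need a standard packing bound.

\begin{lemma}\label{l:code}
For $0<\mu<1$ there is a set $Z\subset\R^k$ of at least $\frac12e^{k\mu^2/2}$ unit vectors with $|z^\top z'|\le\mu$ for distinct $z,z'\in Z$.
\end{lemma}

\section{Memory of the agent}\label{s:memory}
In this section $m=1$, $q\ge2$ and $k=\lfloor q/2\rfloor$. The first two theorems use the features
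\begin{equation}\label{e:features}
\varphi_{i,z}=(e_i,z)/\sqrt2,\qquad 1\le i\le k,\quad z\in Z,
\end{equation}
where $Z$ is a finite subset of the unit ball of $\R^k$. A zero coordinate is appended if $q$ is odd. For $\mathbf z=(z_1,\dots,z_k)\in Z^k$, let $S_{\mathbf z}=\{(i,z_i)\mid1\le i\le k\}$. Given $a\in\R$ and $v\in\R^k$, the weight $W=\sqrt2\,(a-v^\top z_1,\dots,a-v^\top z_k,v^\top)$ satisfies
\begin{equation}\label{e:weight}
\begin{aligned}
W\varphi_{i,z}&=a+v^\top(z-z_i),\\
\norm{W}^2&=2\norm{v}^2+2\textstyle\sum_i(a-v^\top z_i)^2 .
\end{aligned}
\end{equation}
Visits to $S_{\mathbf z}$ therefore reveal nothing about $v$.

\begin{theorem}\label{t:universal}
Let $\rho\ge1$, $0<\delta<1$ and $\Lambda\ge16q$. The least memory of a universal law with the guarantee $(\rho,\delta)$ is
\[
\begin{cases}
\Theta(q\log\Lambda)&\text{if }\rho+\delta\ge2,\\
\Theta(q^2\log\Lambda)&\text{if }\rho+\delta<2 .
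\end{cases}
\]
The constants in the upper bounds depend only on $\delta$. The lower bounds are $(q-1)\log(\Lambda/2)$ and $\frac12k^2\log\Lambda$, respectively.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} If $\rho+\delta\ge2$, use the saturated law with parameter $\min\{\rho,2\}$ and Lemma \ref{l:bits}(a) with $\tau=\delta$. Otherwise use the gated law and Lemma \ref{l:bits}(b) with $\tau=\delta/4$. In both cases Lemma \ref{l:output} gives \eqref{e:guarantee}.

\emph{Linear lower bound.} By a volume comparison, a maximal $2$-separated subset of the ball of radius $\Lambda$ in $\R^{q-1}$ has $M\ge(\Lambda/2)^{q-1}$ points. Lifting them to a hemisphere gives row vectors $W_1,\dots,W_M$ of norm $\Lambda$ at mutual distances at least two. For $i\ne j$ let
\[
\varphi_{ij}=2(W_i-W_j)^\top/\norm{W_i-W_j}^2 .
\]
Then $\norm{\varphi_{ij}}\le1$, $W_i\varphi_{ij}=1$ and $W_j\varphi_{ij}=-1$. Scenario $i$ consists of all ordered pairs that contain $i$, with the weight $W_i$. Scenarios $i$ and $j$ share a cell on which their values are $1$ and $-1$. By Lemma \ref{l:test}(a) with $\delta'<1$, their memory values differ. Hence $|\Xi|\ge M$.

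\emph{Quadratic lower bound.} Choose $\delta'>\delta$ with $\rho+\delta'<2$, and put $\epsilon=4\sqrt q/\Lambda\le\Lambda^{-1/2}$. In \eqref{e:features}, let $Z$ be $\epsilon$-separated with $|Z|\ge\epsilon^{-k}$. To each $\mathbf z\in Z^k$ assign the scenario on $S_{\mathbf z}$ given by \eqref{e:weight} with $a=1$, $v=0$. Let $\xi_{\mathbf z}$ be its memory value from Lemma \ref{l:test}.

Suppose that $z_j\ne z'_j$. Apply \eqref{e:weight} to $\mathbf z$ with $a=1$ and
\[
v=-2(z'_j-z_j)/\norm{z'_j-z_j}^2 .
\]
This weight gives the value $1$ on $S_{\mathbf z}$ and $-1$ at $(j,z'_j)$. Since $\norm v\le2/\epsilon$, its squared norm is at most $(8+18k)/\epsilon^2\le\Lambda^2$. It thus defines a scenario on $S_{\mathbf z}\cup\{(j,z'_j)\}$. Parts (b) and (a) of Lemma \ref{l:test} give
\[
p_T(\xi_{\mathbf z},(j,z'_j))\le\rho-1<1-\delta'\le p_T(\xi_{\mathbf z'},(j,z'_j)).
\]
So the values $\xi_{\mathbf z}$ are distinct, and $\log|\Xi|\ge k^2\log(1/\epsilon)\ge\frac12k^2\log\Lambda$.
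\end{proof}

The last argument uses weights that may violate (A2) on the full plant $\Sigma$, and a law that knew $\Sigma$ could rule them out. The next result shows that such knowledge does not remove the quadratic cost.

\begin{theorem}\label{t:known}
Let $\rho\ge1$, $\delta\ge0$, $\gamma:=2-\rho-\delta>0$ and $\Lambda\ge\sqrt{q+8}$. There is a scalar plant with $q$ features on which every law with the guarantee $(\rho,\delta)$ has memory at least
\begin{equation}\label{e:known}
b:=\frac{\gamma^2k^2}{512}-k\log q .
\end{equation}
\end{theorem}

\begin{proof}
Put $\mu=\gamma/16$, take $Z$ from Lemma \ref{l:code}, and let $\Sigma$ be the plant with the features \eqref{e:features}. We have $k\log(|Z|/k)\ge b$. We may assume $b>0$, so that $|Z|>k$. Define
\[
c=\frac{2}{1+3\mu},\qquad a=1-2c\mu\in(0,1).
\]
List each $k$-element subset of $Z$ in one fixed order $\mathbf z$. Assign to it the scenario on $S_{\mathbf z}$ given by \eqref{e:weight} with this $a$ and $v=0$. There are $\binom{|Z|}{k}\ge(|Z|/k)^k\ge2^b$ such scenarios. Apply Lemma \ref{l:test} with $\delta'=\delta+\gamma/4$.

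For distinct subsets $\mathbf z$ and $\mathbf z'$, some $z^*=z'_j$ is not in $\{z_1,\dots,z_k\}$. Apply \eqref{e:weight} to $\mathbf z$ with $v=-cz^*$. The resulting uncertainty has the values
\[
h'_{i,z}=a-c\,z^{*\top}(z-z_i),
\]
and it equals $a$ on $S_{\mathbf z}$. We check that it is admissible on all of $\Sigma$. If $z\ne z^*$, then $|h'_{i,z}|\le a+2c\mu=1$. If $z=z^*$, then
\[
-1=a-c(1+\mu)\le h'_{i,z^*}\le a-c(1-\mu)<1 .
\]
Finally, $\norm v\le2$ and $|a-v^\top z_i|\le a+c\mu\le1$, so the squared norm of the weight is at most $8+2k\le\Lambda^2$.

Since $c(1-\mu)>2-8\mu=2-\gamma/2$, Lemma \ref{l:test} gives
\begin{multline}\label{e:gap}
p_T(\xi_{\mathbf z'},(j,z^*))-p_T(\xi_{\mathbf z},(j,z^*))\\
\ge(a-\delta')-(h'_{j,z^*}+\rho)>\gamma/4 .
\end{multline}
Hence the memory values are distinct, and $|\Xi|\ge2^b$.
\end{proof}

For fixed $\gamma,\delta>0$ and $\Lambda$ polynomial in $q$, the gated law matches \eqref{e:known} up to a factor $O(\log q)$. The margin in \eqref{e:gap} also bounds the order of laws with real-valued memory.

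\begin{corollary}\label{c:order}
On the plant of Theorem \ref{t:known}, let a law with $\Xi\subset[-1,1]^n$ have the guarantee $(\rho,\delta)$. Suppose that every $\kappa_t$ is $L$-Lipschitz in $(\xi_t,x_t)$ and every $F_t$ is $L$-Lipschitz in $(\xi_t,x_{t+1})$, in the $\infty$-norm, with $L\ge1$. Then
\[
n\ge b/\log(1+8L^3/\gamma).
\]
\end{corollary}

\begin{proof}
The map $p_T(\cdot,j)$ is composed of $\kappa_T$, $F_T$ and $\kappa_{T+1}$, so it is $L^3$-Lipschitz. By \eqref{e:gap}, $\Xi$ contains at least $2^b$ points at mutual distances above $\gamma/(4L^3)$. The cube holds at most $(1+8L^3/\gamma)^n$ such points.
\end{proof}

In particular, a law with $O(q)$ bounded registers and Lipschitz constants polynomial in $q$ cannot have the guarantee $(\rho,0)$ on these plants, for any fixed $\rho<2$ and large $q$.

\begin{theorem}\label{t:mismatch}
Fix $\rho\ge1$, $0<\delta<1$, $\Lambda\ge\sqrt{10}$ and a mismatch $0<\eta\le\delta/30$.
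\begin{itemize}
\item[(a)] If $\rho+\delta\ge2$, a universal law with $O(q\log(\Lambda/\delta))$ bits has the guarantee $(\rho,\delta)$.
\item[(b)] If $\rho+\delta<2$, there is a scalar plant on which every law with this guarantee needs at least $\frac12e^{(q-1)\eta^2/8}-1$ bits. For large $q$, a universal law achieves it with $\exp\big(576\,q(\eta/\delta)^2\ln(\delta/\eta)\big)$ bits.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas \ref{l:output}(a) and \ref{l:bits}(a) with $\tau=\delta$. The upper bound in (b) is Lemma \ref{l:list}.

For the lower bound we use almost orthogonal features as in \cite{du,lattimore}, with a constant feature added. Take $Z\subset\R^{q-1}$ from Lemma \ref{l:code} with $\mu=\eta/2$, and let $\Sigma$ have the features $\varphi_z=(1,z)/\sqrt2$. Every nonempty $S\subset Z$ forms a scenario with $W=(\sqrt2,0)$, for which all $h_z=1$. Apply Lemma \ref{l:test} with $\rho+\delta'<2$.

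Given $S\ne S'$, we may assume that there is $z^*\in S'\setminus S$. Let $h'$ equal $-1$ on the cell of $z^*$, agree with $h$ on all other cells, and be affine between cells. Then $|h'|\le1$. The weight $W'=\sqrt2\,(1,-2z^{*\top})$ has norm $\sqrt{10}$, and $|h'-W'\phi|\le2\mu=\eta$ on the cells, hence everywhere. So $h'$ is admissible, and
\[
p_T(\xi_S,z^*)\le\rho-1<1-\delta'\le p_T(\xi_{S'},z^*).
\]
It follows that $|\Xi|\ge2^{|Z|}-1$, and so $\log|\Xi|\ge|Z|-1$.
\end{proof}

For fixed $\delta$, the two exponents in (b) differ by a factor $O(\log(1/\eta))$.

\section{Algorithm and stability}\label{s:stability}
We return to exact features and general $m$. The constraints are $x_t\in\mathcal X$ and $u^m_t+u^a_t\in\Uset:=\{u\mid\ninf{u}\le u_{\max}\}$. We take as given a robust controller, such as a tube-based MPC, that was designed for $\Wset$ with no provision for adaptation.

\begin{assumption}\label{a:mpc}
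The centralized controller is a causal state feedback. For every $x_0$ in a set $\mathcal X_0$ and every sequence $w_t\in\Wset$, the system $x_{t+1}=\bar f(x_t,u^m_t)+w_t$ satisfies $x_t\in\mathcal X$ and $u^m_t\in\Uset$ for all $t$. If moreover $w_t\to0$, then $x_t\to0$.
\end{assumption}

\begin{algorithm}
\caption{Centralized MPC with gated adaptation}\label{a:algo}
\begin{algorithmic}[1]
\State set $K_0=0$ and $P_0=I$
\For{$t=0,1,\dots$}
\State send $x_t$, receive $u^m_t$, and compute $r_t$
\State take the largest $\lambda_t\in[0,(1-r_t)_+]$ such that $u_t:=u^m_t+\lambda_tK_t\phi_t\in\Uset$
\State apply $u_t$ and recover $y_t$ from $x_{t+1}$
\State update $K_t$ and $P_t$ by \eqref{e:K} and \eqref{e:P}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:stability}
Let Assumption \ref{a:mpc} hold and let $x_0\in\mathcal X_0$. Under Algorithm \ref{a:algo}, $w_t\in\Wset$, $x_t\in\mathcal X$ and $u_t\in\Uset$ for all $t$. If in addition
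\begin{equation}\label{e:margin}
\limsup_{t\to\infty}\big(\ninf{u^m_t}+\ninf{h(x_t)}\big)<u_{\max},
\end{equation}
then $\sum_t\ninf{w_t}^2<\infty$ and $x_t\to0$.
\end{proposition}

\begin{proof}
Suppose that $w_s\in\Wset$ for $s<t$. Then $x_t\in\mathcal X$ and $u^m_t\in\Uset$, so $\lambda_t$ exists. We have
\begin{equation}\label{e:convex}
w_t=(1-\lambda_t)g(x_t)y_t+\lambda_tg(x_t)\tu_t .
\end{equation}
If $\lambda_t>0$, then $\norm{\tu_t}\le r_t<1$. Hence $w_t\in\Wset$ by convexity, and the first claim follows by induction.

By Lemma \ref{l:descent}, $r_t\to0$ and $\ninf{K_t\phi_t}\le\ninf{h(x_t)}+r_t$. Under \eqref{e:margin} we thus have $\lambda_t=1-r_t$ for all large $t$. Lemmas \ref{l:output}(b) and \ref{l:descent} show that $w_t$ is square summable, and Assumption \ref{a:mpc} gives $x_t\to0$.
\end{proof}

\begin{remark}
In \cite{source}, the centralized controller receives $u^a_t$ and reserves at least $2\norm W_F\delta_\phi$ of the control authority for it. Algorithm \ref{a:algo} needs neither for constraint satisfaction, and spare authority enters only through \eqref{e:margin}. Moreover, $P_t$ depends only on past states. A centralized controller that knows $\phi$ can therefore store $P_t$ and send the scalar $r_t$ with each command, without estimating $W$. This moves the quadratic memory off the agent.
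\end{remark}

\section{Example}\label{s:example}
The following comparison can be computed in closed form. Let $d=m=1$, $f=0$, $g=1$, $\Lambda>2$ and $W=(0,\Lambda)$. Let $\phi(x)=(1,1)/\Lambda$ for $x\le1$ and $\phi(x)=(1,0)$ for $x\ge2$, with affine interpolation. The uncertainty is $1$ in the first region and $0$ in the second.

Start at $x_0=0$ with $u^m_t=0$ for $t<T$, and then command $u^m_T=2$. For any $\lambda_t\in[0,1]$ the state stays in $[0,1]$ up to time $T$, and $x_{T+1}\ge2$. By \eqref{e:K},
\[
K_{T+1}=-\tfrac{\Lambda}{2}\big(1-(1+2/\Lambda^2)^{-T-1}\big)(1,1).
\]
The law of \cite{source} has $\lambda_t=1$, so $w_{T+1}\to-\Lambda/2$ as $T\to\infty$, at a state where there is nothing to cancel. The bound $w'_{\max}$ is therefore sharp up to a factor of two. The saturated law with $\rho=2$ gives $w_{T+1}=-1$ for large $T$. For the gated law, $P_{T+1}$ preserves the component along $(1,-1)$. Hence $r_{T+1}\ge\Lambda/\sqrt2>1$ and $w_{T+1}=0$.

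\section{Epilogue}\label{s:epilogue}
With exact features, a doubled disturbance set allows an agent to learn with a weight estimate alone. For any fixed smaller ratio, accurate learning requires quadratic memory in the worst case, and quadratic memory already permits no enlargement at all. With inexact features the requirement becomes exponential.

The lower bounds concern deterministic laws that must serve every command sequence, and they use plants with exponentially many operating points. They do not apply to an agent that is only ever regulated to one point, or to guarantees that hold with high probability. For laws designed for a known plant, we have not determined the optimal dependence on $\gamma$, nor whether the factor $\log q$ between the bounds is needed. It would also be useful to characterize the feature maps that admit the guarantee $(1,0)$ with $O(q)$ registers.

\appendix

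\begin{proof}[Lemma \ref{l:descent}]
We use the standard descent estimate for normalized gradient laws \cite{goodwin,source}. Let $\norm\phi\le1$ and $s=1+\norm\phi^2$, and let a matrix $A$ and a vector $v$ satisfy $\norm{v-A\phi}\le\norm v/4$. Then $v^\top A\phi\ge\frac34\norm v^2$, $\norm\phi^2/s\le\frac12$ and $s\le2$. Therefore
\begin{align}
\Big\|A-\frac{v\phi^\top}{s}\Big\|_F^2-\norm A_F^2&=-\frac{2v^\top A\phi}{s}+\frac{\norm v^2\norm\phi^2}{s^2}\notag\\
&\le-\tfrac12\norm v^2 .\label{e:descent}
\end{align}
Take $(A,v)=(K_t+W,\tu_t)$ and $(A,v)=(P_t,P_t\phi_t)$. Summing over $t$ gives the two series bounds, since $\norm{P_0}_F^2=q$.

At each step, both $K_t+W$ and $P_t$ are multiplied on the right by the contraction $I-\phi_t\phi_t^\top/(1+\norm{\phi_t}^2)$. Hence $K_t+W=WP_t$, and $\norm{\tu_t}=\norm{WP_t\phi_t}\le r_t$.
\end{proof}

\begin{proof}[Lemma \ref{l:output}]
We drop the time index and use $\ninf{g\tu}\le\norm\tu$.

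(a) From $w=gy+\lambda gK\phi$ we get $\ninf w\le\rho$. Also $w=g\tu-(1-\lambda)gK\phi$, where
\[
(1-\lambda)\ninf{gK\phi}=(\ninf{gK\phi}-\rho+1)_+\le2-\rho+\norm\tu .
\]
For $m=1$, put $\alpha=\ninf g\,y\in[-1,1]$ and $\hat\alpha=-\ninf g\,K\phi$, so that $|\alpha-\hat\alpha|\le|\tu|$. Then $\ninf w$ is the distance from $\alpha$ to the projection of $\hat\alpha$ onto $[1-\rho,\rho-1]$. If $|\hat\alpha|\le\rho-1$, this is at most $|\tu|$. If $\hat\alpha>\rho-1$, then $-|\tu|\le\alpha-(\rho-1)\le2-\rho$. The remaining case is symmetric.

(b) If $r\ge1$, then $w=gy\in\Wset$. Otherwise \eqref{e:convex} gives $\ninf w\le r+(1-r)r\le\min\{1,2r\}$.
\end{proof}

\begin{proof}[Lemma \ref{l:bits}]
A Euclidean ball of radius $R$ in $\R^n$ has a $\nu$-net of at most $(1+2R/\nu)^n$ points, which may be chosen to contain a given initial value. Both bit counts follow from this bound.

(a) Apply \eqref{e:K} only when $\norm{\tu_t}>\tau$, and round the result to a $\nu$-net of the ball of radius $2\Lambda$, with $\nu=\tau^2/(8\Lambda)$. At an update, $\norm{\tu_t-(K_t+W)\phi_t}\le\eta\le\norm{\tu_t}/4$, so \eqref{e:descent} applies. If $\norm{K_t+W}_F\le\Lambda$, the exact step lowers this norm by at least $\tau^2/(4\Lambda)=2\nu$ and stays in the ball. After rounding, the norm has fallen by at least $\nu$. By induction there are at most $\Lambda/\nu$ updates.

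(b) Put $J=8q\Lambda^2/\tau^2$ and $\nu=\tau/(2\Lambda J)$. Update both matrices only when $\Lambda\norm{P_t\phi_t}>\tau$. Round $P$ and $K$ to $\nu$-nets of the balls of radii $\sqrt q$ and $3\Lambda\sqrt q$, respectively.

By \eqref{e:descent}, an exact step lowers $\norm{P_t}_F$ by at least $\tau^2/(4\Lambda^2\sqrt q)=2\sqrt q/J$. Since $\nu\le\sqrt q/J$, there are at most $J$ updates. An exact step multiplies $E_t:=K_t+W-WP_t$ by a contraction, and rounding changes it by at most $(1+\Lambda)\nu\le\tau/J$. Hence $\norm{E_t}_F\le\tau$ throughout. This also keeps $K=E-W+WP$ in its ball before each rounding. Now $r_t:=\Lambda\norm{P_t\phi_t}+\tau$ bounds $\norm{\tu_t}$, and $r_t\le2\tau$ whenever there is no update.
\end{proof}

\begin{proof}[Lemma \ref{l:list}]
Round each feature vector to a point $\hat\phi$ of an $(\eta/\Lambda)$-net of the unit ball, and each measurement to within $\eta$. The law stores a list of rounded pairs $(\hat\phi_i,\hat y_i)$, each of $O(q\log(\Lambda/\eta))$ bits. The convex set
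\[
\mathcal C=\{V\mid\norm V\le\Lambda,\ |V\hat\phi_i-\hat y_i|\le3\eta\text{ for all }i\}
\]
contains $W$. Suppose that $g(x_t)\ne0$, and let $\hat\phi$ be the current rounded feature. If the interval $\mathcal C\hat\phi$ has length at most $\delta$, the law applies the negative of its midpoint, and $\ninf{w_t}\le\delta/2+2\eta\le\delta$. Otherwise it applies zero, so that $w_t\in\Wset$, and appends the new pair. It remains to bound the length of the list. For this we combine tensor powers, as in \cite{alon}, with the determinant argument of \cite{russo}.

When the $j$th pair is appended, some difference $v_j$ of two elements of $\mathcal C$ satisfies
\[
\norm{v_j}\le2\Lambda,\qquad v_j\hat\phi_j>\delta,\qquad|v_j\hat\phi_i|\le6\eta\quad(i<j).
\]
Put $\theta=6\eta/\delta\le\frac15$, $D=\lceil8q\theta^2\rceil$ and $n=\lfloor\theta^{-2D}\rfloor$. Suppose that the list reaches length $n$. The vectors $\psi_i=\hat\phi_i^{\otimes D}$ lie in the space of symmetric tensors, whose dimension is
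\[
R=\tbinom{q+D-1}{D}\le\big(e(1+q/D)\big)^D\le(2\theta^2)^{-D}\le2^{1-D}n .
\]
Here we used $e(\frac1{25}+\frac18)<\frac12$. On this space let
\[
G_j=\alpha I+\textstyle\sum_{i<j}\psi_i\psi_i^\top,\qquad\alpha=(3\eta/\Lambda)^{2D}.
\]
The quadratic form of $G_j$ at $v_j^{\otimes D}$ is at most $j(6\eta)^{2D}$. The Cauchy--Schwarz inequality then gives $\psi_j^\top G_j^{-1}\psi_j\ge\theta^{-2D}/j\ge1$ for $j\le n$. Hence $\det G_{j+1}\ge2\det G_j$, and
\[
2^n\le(1+n/\alpha)^R\le(\Lambda/\eta)^{4DR}.
\]
With the bound on $R$, this yields $2^D\le8D\log(\Lambda/\eta)$, which is false for large $q$. So the list has fewer than $n$ entries. The natural logarithm of the number of bits is therefore at most $16q\theta^2\ln(1/\theta)+O(\ln q)$. Since $\ln(1/\theta)=\ln(\delta/\eta)-\ln6$, the claim follows for large $q$.
\end{proof}

\begin{proof}[Lemma \ref{l:test}]
In scenario $(S,h)$, start at $x_0=0$. At each time $t=0,3,6,\dots$, visit an index $j\in S$ that maximizes $|p_t(\xi_t,j)-h_j|$. The law is deterministic, so this defines a command sequence, and the maximum equals $|w_{t+1}|$. By \eqref{e:guarantee} it is at most $\delta'$ for all large $t$. Choose a multiple $T$ of three that is large enough for every scenario in the family, and let $\xi_\sigma$ be the memory at time $T$. This proves (a).

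For (b), issue the same first $T$ commands in the scenario $(S\cup\{j\},h')$. The original trajectory lies in $\{0\}\cup I_{-1}\cup\bigcup_{i\in S}I_i$, where the two plants and the two uncertainties agree. By induction the two runs coincide, so $x_T=0$ and $\xi_T=\xi_\sigma$. A visit to $j$ now produces the residual $h'_j-p_T(\xi_\sigma,j)$, whose modulus is at most $\rho$.
\end{proof}

\begin{proof}[Lemma \ref{l:code}]
Take a maximal such subset $Z$ of $\{\pm k^{-1/2}\}^k$. Every vector $z'$ in this cube satisfies $|z^\top z'|>\mu$ for some $z\in Z$. By Hoeffding's inequality, each $z$ accounts for a fraction at most $2e^{-k\mu^2/2}$ of the cube.
\end{proof}

\end{document}
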